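# Steered Sketches: Trading Server Antennas for Uplink Symbols in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning needs few uplink symbols if devices send random projections of their updates, as in Fed-ZOE. The Fed-ZOE server has $N$ antennas but merges them into one stream, so they reduce channel noise and leave the compression loss unchanged. We show that they can also divide the compression loss by $N$, although every device has one antenna. In the proposed *steering* method, each device mixes $N$ projections into one symbol according to its channel. For every channel matrix, we determine the smallest worst-case compression loss of any unbiased linear scheme. It depends on the channels only through their matroid, and steering approaches it. With noise and per-device power limits, steering is within a factor $(1+o(1))\ln N$ of the best unbiased linear scheme, for every channel and signal-to-noise ratio. This factor is nearly tight: on channels built from Ramsey graphs, the gap is $(\ln N)^{1-o(1)}$.

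## I. Introduction

In over-the-air federated learning, $K$ edge devices (EDs) transmit simultaneously, and the channel adds their model updates for the parameter server (PS). The cost of a round does not grow with $K$, but it does grow with the number $S$ of parameters.

**Fed-ZOE.** Jang, Lyu, Love and Yang [1] reduce this cost to $L\ll S$ symbols. Each ED projects its local update onto $L$ shared random directions, and the PS forms an unbiased estimate from the superposed projections. The same compressor was studied for noiseless links in [2], and a circulant variant appears in [3]. Both [1] and [3] find that the sketch length limits the learning rate.

**Challenges.** The PS in [1] observes $NL$ complex numbers per round and reduces them to $L$ with a uniform-forcing combiner [4]. There are two obstacles to using the rest.

**C1) A single antenna supports one aligned stream.** Multi-stream aggregation normally uses multi-antenna EDs [5]. Zhong and Yuan [6] find that the best number of streams for their scheme is the smaller of the transmit and receive antenna counts, which is one here. With one stream, the compression variance of Fed-ZOE is $(S+1)\|z\|^2/L$, where $z$ is the average update. It depends on neither $N$ nor $K$. (The extra factor $1/K$ in [1, Prop. 1] comes from omitting cross terms between EDs, which do not vanish for shared directions.)

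**C2) Separating the EDs forfeits averaging.** Jeon, Amiri and Lee [7] use the antennas to recover each ED's sparsified gradient. The elementary unbiased counterpart schedules $N$ EDs per symbol and separates them by zero forcing. This helps when the updates agree, but it is $K/N$ times worse than one combiner when they are orthogonal.

*Table I. Noiseless second moment of the estimate, in units of $S/(2L)$, for unit-norm updates and generic channels with $K\ge N$.*

| Method | Identical updates | Orthogonal updates |
|---|---|---|
| One combiner [1], using both quadratures | $1$ | $1/K$ |
| Scheduling and zero forcing | $1/N$ | $1/N$ |
| **Steering** | $1/N$ | $1/K$ |

**Research question.**

> ***How far can the server's antennas substitute for uplink symbols when every device has a single antenna?***

**Contributions.**

- We introduce steering and compute its moments exactly (Proposition 1).
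- We prove a converse for all unbiased linear schemes, including those that code across symbols (Lemma 1). It gives the exact minimum compression loss for every channel (Theorem 1).
- We show that steering is within a logarithmic factor of the best such scheme at every signal-to-noise ratio (SNR), and that this factor is nearly tight (Theorems 2 and 3).
- We prove convergence under Rayleigh fading with a step-size limit proportional to $NL/S$ (Theorem 4).

Several ingredients are borrowed. Matched filtering at distributed nodes gives multiplexing in relay networks [8]. Permutation compressors [9] assign different coordinates to different workers on separate links. The proofs use the Forster–Barthe scaling [10], [11], van der Veen's Schur method for low-rank approximation [12], and the Frankl–Wilson graphs with Alon's two-field rank argument [13], [14].

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\mathcal H_N=\sum_{j\le N}1/j$. The identity is $\mathrm{Id}$, the conjugate transpose is $(\cdot)^{\mathsf H}$, and the Frobenius norm is $\|\cdot\|_F$. We take $S=2D$ and identify $\mathbb R^S$ with $\mathbb C^D$.

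## II. System Model

**Learning modeling.** The goal is to minimize $F=\frac1K\sum_kF_k$, where ED $k$ holds $F_k$. In each round, ED $k$ computes an update $\Delta w_k$. Put $z_k=\Delta w_k/K$, so that the PS wants $z=\sum_kz_k$. As in [1], one scale per ED is available as side information. We take it to be a bound $\sigma_k>0$ on $\|z_k\|$.

**Channel modeling.** The PS receives
$$y_l=\sum_k h_kx_{k,l}+n_l\in\mathbb C^N,\qquad l\in[L],$$
with independent noise $n_l\sim\mathcal{CN}(0,\nu\,\mathrm{Id})$. Each ED has average power at most one. The channels $h_k\ne0$ are known and constant during a round. Without loss of generality they span $\mathbb C^N$. We work in the compression regime $NL\le D$.

**Definition 1 (Linear scheme).** A linear scheme consists of jointly random real-linear maps $B_k:\mathbb R^S\to\mathbb C^L$ and $R:\mathbb C^N\otimes\mathbb C^L\to\mathbb R^S$. Their law may depend on the channels and scales, but not otherwise on the updates. ED $k$ sends $B_kz_k$, and the PS outputs $\hat z=Ry$. Writing $R_hx=R(h\otimes x)$, we require unbiasedness and the power constraint:
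$$\mathbb E[R_{h_k}B_k]=\mathrm{Id},\qquad \sigma_k^2\,\mathbb E\|B_kv\|^2\le L\quad\text{for all unit }v.$$

We measure a scheme by its worst-case second moment, assumed finite:
$$\sup_{\|z_k\|\le\sigma_k}\mathbb E\|\hat z\|^2=\frac DL\,V,\qquad V=V_c+\nu V_n.$$
The *compression loss* and the *noise gain*, also assumed finite, are
$$V_c=\frac LD\sup_{\|z_k\|\le\sigma_k}\mathbb E\Big\|\sum_kR_{h_k}B_kz_k\Big\|^2,\qquad V_n=\frac LS\,\mathbb E\|R\|_F^2 .$$
Let $V_{\rm lin}$ be the infimum of $V$ over linear schemes.

## III. Proposed Method

### A. Local Update

Each ED starts from the global model $w_t$ and runs $I$ stochastic gradient steps of size $\eta$. Its update $\Delta w_k$ is the resulting displacement.

### B. Steered Compression

The shared seed generates $U=[U_1,\dots,U_L]$ with blocks $U_l\in\mathbb C^{D\times N}$. We take $U$ to be $\sqrt D$ times the first $NL$ columns of a Haar unitary. Only two properties are used:
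$$U^{\mathsf H}U=D\,\mathrm{Id},\qquad \mathbb E[U_lXU_l^{\mathsf H}]=(\operatorname{tr}X)\,\mathrm{Id}.\tag{1}$$
Distinct random coordinate vectors with random signs, scaled by $\sqrt D$, also satisfy (1).

A *mode* is a pair $(G,q)$ with $G\in\mathbb C^{N\times N}$ and $q\in[0,\infty)^K$. Put $a_k=Gh_k$. ED $k$ mixes the $N$ projections $U_l^{\mathsf H}z_k$ into one symbol:
$$x_{k,l}=\frac{q_k}{\sigma_k}\,a_k^{\mathsf H}U_l^{\mathsf H}z_k.\tag{2}$$
The gains, powers and load matrix of the mode are
$$\gamma_k=q_k\|a_k\|^2,\qquad p_k=q_k^2\|a_k\|^2,\qquad A=\sum_kq_ka_ka_k^{\mathsf H}.$$

### C. Global Aggregation

The PS forms
$$\hat z=\frac1L\sum_lU_lGy_l.\tag{3}$$
Thus ED $k$ projects onto its own direction $U_la_k$, and the channel and decoder return its symbol along that same direction. The PS never has to separate the EDs.

A *steering scheme* uses the shared seed to draw one of finitely many modes, independently of $U$, subject to $\mathbb E\gamma_k=\sigma_k$ and $\mathbb Ep_k\le1$. Let $V_{\rm st}$ be the infimum of $V$ over steering schemes.

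The simplest case is a single *plain mode*, which has $\|a_k\|\ge\sigma_k$ and $q_k=\sigma_k/\|a_k\|^2$. A plain mode with $G$ of rank one is Fed-ZOE with orthogonal directions and both quadratures. It has $V_c=(\sum_k\sigma_k)^2$.

### D. Downlink Broadcast

The PS broadcasts the $NL$ numbers $Gy_l$, from which each ED computes (3). If steering is used to divide $L$ by $N$, the downlink load is unchanged.

**Algorithm 1 (one round).**

1. The EDs train locally and report their scales.
2. The PS announces the mode.
3. The EDs transmit (2) simultaneously.
4. The PS broadcasts $(Gy_l)_{l\le L}$, and all parties set $w_{t+1}=w_t+\hat z$.

## IV. Theoretical Results

**Proposition 1 (Moments).** *In a given mode, $\mathbb E\hat z=\sum_k(\gamma_k/\sigma_k)z_k$ and*
$$\mathbb E\|\hat z\|^2=\frac DL\Big[\sum_{j,k}\frac{q_jq_k}{\sigma_j\sigma_k}|a_j^{\mathsf H}a_k|^2\,z_j^{\mathsf H}z_k+\nu\|G\|_F^2\Big].\tag{4}$$
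*Every steering scheme is a linear scheme with $V_c=\mathbb E\|A\|_F^2$ and $V_n=\mathbb E\|G\|_F^2$.*

The proof is in Appendix A. In a plain mode, the coefficient of $z_j^{\mathsf H}z_k$ is the squared cosine between $a_j$ and $a_k$. A single combiner makes all these coefficients one. Steering keeps the diagonal coefficients and shrinks the others.

**Lemma 1 (Converse).** *For every linear scheme there is a matrix $W\succeq0$ with $\operatorname{tr}W=V_n$ and the following property. Take any subset of the EDs, numbered $1,\dots,J$ in any order. Take any weights $\lambda_1\ge\dots\ge\lambda_J>0$ and any splitting $h_k=f_k+e_k$. Let $r_k=\dim\operatorname{span}(f_1,\dots,f_k)$, with $r_0=0$. Then*
$$\sum_{k\le J}\lambda_k\sigma_k\le\sqrt{V_c\sum_{k\le J}\lambda_k^2(r_k-r_{k-1})}+\sum_{k\le J}\lambda_k\sqrt{e_k^{\mathsf H}We_k}.\tag{5}$$

The proof is in Appendix B. It tests the scheme on parallel updates whose signs form a Markov chain tuned to the weights.

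Let $\mathcal P$ be the convex hull of the indicator vectors of those sets of EDs whose channels form a basis of $\mathbb C^N$. This is the base polytope of the channel matroid.

**Theorem 1 (Exact compression limit).** *The infimum of $V_c$ over all linear schemes is*
$$\Theta=\min_{\omega\in\mathcal P}\sum_k\frac{\sigma_k^2}{\omega_k},$$
*and plain modes approach it. If every $N$ channels are linearly independent and $N\max_k\sigma_k\le\sum_k\sigma_k$, then $\Theta=(\sum_k\sigma_k)^2/N$.*

The proof is in Appendix C. In the generic balanced case, $N$ antennas are therefore worth exactly $N$ times as many symbols.

Theorem 1 ignores noise, and spreading nearly parallel channels apart can amplify it greatly. The next result controls both terms with one scheme.

**Theorem 2 (Every SNR).** *For all channels, scales and $\nu\ge0$, every linear scheme and every $\epsilon\in(0,1)$ satisfy*
$$V_{\rm st}\le\frac{\mathcal H_N}{(1-\epsilon)^2}\,V_c+\frac{\nu}{\epsilon^2}\,V_n.$$
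*In particular,*
$$V_{\rm lin}\le V_{\rm st}\le\big(1+\sqrt{\mathcal H_N}\big)^2\,V_{\rm lin}.$$

The proof is in Appendix D. The factor does not depend on $K$, $L$, $S$, the SNR or the conditioning of the channels. By Theorem 1, a single combiner can lose a factor $N$.

**Theorem 3 (The logarithm is nearly tight).** *There is a sequence of instances with $K=N\to\infty$ and $\nu>0$ for which*
$$V_{\rm st}\ge(\ln N)^{1-o(1)}\,V_{\rm lin}.$$

The proof is in Appendix E. On these instances, coding across symbols cancels interference that time sharing between modes cannot avoid.

We finally consider training. The conditions on the loss are those of [1], with its two gradient bounds merged into one.

**Assumption 1.**

- (A1) Each $F_k$ is $\beta$-smooth, and $F\ge F^*>-\infty$.
- (A2) Stochastic gradients are conditionally unbiased, are sampled independently across EDs, and have second moment at most $\chi^2$.
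- (A3) $K\ge N\ge2$. In each round the channels $h_k\sim\mathcal{CN}(0,\ell_k\mathrm{Id})$, with $\ell_k\ge\ell>0$, are independent of each other, the updates and the past.

**Theorem 4 (Convergence).** *Under Assumption 1, take $\sigma_k=\|z_k\|$ and let EDs with zero update stay silent. Use the plain mode with $G=(\max_k\sigma_k/\|h_k\|)\,\mathrm{Id}$. Then, for arbitrary updates,*
$$\mathbb E\|\hat z\|^2\le\frac DL\Big[\frac{\|z\|^2}{N}+\Big(1+\frac{2\nu}{\ell}\Big)\sum_k\|z_k\|^2\Big].\tag{6}$$
*If $\alpha:=\eta I\le NL/(\beta S)$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2(F(w_0)-F^*)}{\alpha T}+\frac{\alpha\beta S(1+\nu/\ell)\chi^2}{KL}+\frac{\alpha^2\beta^2\chi^2}{3}.$$

The proof is in Appendix F. This version needs no beamforming optimization. Each ED uses only its own channel and one broadcast scalar.

## V. Numerical Examples

We evaluate the formulas at the sizes used in [1]: $S=1.1\times10^7$, $L=8192$ and $N=8$. These are closed-form values, not training experiments.

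Let $F_k(w)=\frac\beta2\|w\|^2$, with exact gradients, $I=1$ and $\nu=0$. If $\mathbb E\|\hat z\|^2=c\|z\|^2$, one round multiplies the expected loss by $1-2\eta\beta+c\eta^2\beta^2$. The best step size gives $1-1/c$, so about $c$ rounds reduce the loss by a factor $e$.

| Scheme | Formula for $c$ | Value |
|---|---|---|
| Fed-ZOE, real Gaussian directions | $1+(S+1)/L$ | 1344 |
| One combiner, both quadratures | $D/L$ | 671 |
| Steering, $G\propto\mathrm{Id}$, Rayleigh, $K=10$ | $\frac DL\cdot\frac{N+K-1}{NK}$ | 143 |
| Steering, $G\propto\mathrm{Id}$, Rayleigh, $K=160$ | $\frac DL\cdot\frac{N+K-1}{NK}$ | 88 |
| Steering, optimized $G$, generic channels, $K\ge8$ | $D/(NL)$ | 84 |

## VI. Conclusion

Server antennas can replace uplink symbols in sketched aggregation even when every ED has one antenna. For unbiased linear schemes, the channel matroid gives the exact noiseless limit. With noise, steering loses at most a logarithmic factor, and nearly this much on some channels.

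The results have limits. The converse does not cover biased or nonlinear schemes. The gain requires updates that agree to some extent, and one combiner can be better when they nearly cancel. Theorem 2 averages power over modes and is an existence result, with no running time claimed. The instances in Theorem 3 have very large differences in channel strength. Channel estimation error is not modeled.

## Appendix A. Proof of Proposition 1

By (2),
$$Gy_l=\sum_k\frac{q_k}{\sigma_k}a_ka_k^{\mathsf H}U_l^{\mathsf H}z_k+Gn_l.$$
Applying (1) with $X=a_ka_k^{\mathsf H}$ gives the mean of $\hat z$. It also gives $\mathbb E|x_{k,l}|^2=p_k\|z_k\|^2/\sigma_k^2$. Hence steering schemes are unbiased and meet the power constraint.

Next, $\|\hat z\|^2=(D/L^2)\sum_l\|Gy_l\|^2$. Applying (1) with $X=a_ja_j^{\mathsf H}a_ka_k^{\mathsf H}$ gives (4). The coefficients in (4) are nonnegative, so in every mode the maximum occurs at $z_k=\sigma_kv$ with $\|v\|=1$. The double sum is then $\|A\|_F^2$. ∎

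## Appendix B. Proof of Lemma 1

Traces and norms of real-linear maps are taken over $\mathbb R$.

**Part A: Noise.** The nonnegative real quadratic form $h\mapsto\frac LS\mathbb E\|R_h\|_F^2$ is invariant under $h\mapsto ih$. It therefore equals $h^{\mathsf H}Wh$ for some $W\succeq0$. Summing over the standard basis gives $\operatorname{tr}W=V_n$.

The power constraint gives $\sigma_k^2\mathbb E\|B_k\|_F^2\le SL$. By Cauchy–Schwarz, every random contraction $Z$ satisfies
$$\sigma_k\,\mathbb E\operatorname{tr}(ZR_{e_k}B_k)\le S\sqrt{e_k^{\mathsf H}We_k}.\tag{7}$$

**Part B: Test updates.** Let $s_1=1$ and $s_{k+1}=s_k\zeta_k$, where the $\zeta_k$ are random signs with means $\lambda_{k+1}/\lambda_k$. Take them independent of each other and of the scheme. Then $\mathbb Es_js_k=\lambda_k/\lambda_j$ for $j\le k$.

Put $X_k=\sigma_kR_{h_k}B_k$ and $X=\sum_{k\le J}s_kX_k$. Apply the definition of $V_c$ to $z_k=s_k\sigma_kv$, with zero updates outside the subset. Summing over an orthonormal basis of vectors $v$ gives
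$$\mathbb E\|X\|_F^2\le SDV_c/L.\tag{8}$$

**Part C: Test matrix.** The subspaces $E_m=R(\operatorname{span}(f_1,\dots,f_m)\otimes\mathbb C^L)$ are nested and have real dimension at most $2Lr_m$. Let $Q_m$ project orthogonally onto $E_m\ominus E_{m-1}$, and put $Y=\sum_ms_m\lambda_mQ_m$. With $\lambda_{J+1}=0$, summation by parts gives
$$\|Y\|_F^2=\sum_m(\lambda_m^2-\lambda_{m+1}^2)\dim E_m\le2L\sum_m\lambda_m^2(r_m-r_{m-1}).\tag{9}$$

Averaging over the signs gives $\mathbb E_s[s_kY]=\lambda_k(\mathrm{Id}-Z_k)$, where
$$Z_k=\mathrm{Id}-\sum_m\min\{1,\lambda_m^2/\lambda_k^2\}\,Q_m.$$
This matrix is a contraction and vanishes on $E_k$. Hence $Z_kX_k=\sigma_kZ_kR_{e_k}B_k$.

Unbiasedness gives $\mathbb E\operatorname{tr}X_k=S\sigma_k$, so
$$S\sum_k\lambda_k\sigma_k=\mathbb E\operatorname{tr}(YX)+\sum_k\lambda_k\,\mathbb E\operatorname{tr}(Z_kX_k).$$
Bound the first term by Cauchy–Schwarz with (8) and (9), and the others by (7). Dividing by $S=2D$ gives (5). ∎

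## Appendix C. Proof of Theorem 1

Every $h_k$ belongs to a basis, so a minimizer $\omega^*$ exists and has positive entries.

**Part A: Lower bound.** Put $\lambda_k=\sigma_k/\omega_k^*$, and number the EDs so that these weights are nonincreasing. Then $\sum_k\lambda_k\sigma_k=\Theta$. First-order optimality gives
$$\sum_k\lambda_k^2\omega_k\le\sum_k\lambda_k^2\omega_k^*=\Theta\qquad\text{for all }\omega\in\mathcal P.$$
Use Lemma 1 with $e_k=0$. The vector $(r_k-r_{k-1})_k$ is the indicator of a basis, so $\Theta\le\sqrt{V_c\Theta}$.

**Part B: Upper bound.** We use the scaling of [10], [11]. Let
$$M(t)=\sum_ke^{t_k}h_kh_k^{\mathsf H},\qquad\varphi(t)=\ln\det M(t)-\langle\omega^*,t\rangle.$$
By Cauchy–Binet, $\det M(t)$ is a combination with positive coefficients of the terms $\exp(\sum_{k\in\mathcal B}t_k)$ over bases $\mathcal B$. Since $\omega^*\in\mathcal P$, the largest exponent is at least $\langle\omega^*,t\rangle$. Thus $\varphi$ is bounded below, and its gradient takes arbitrarily small values. Equivalently, the numbers $\omega_k=e^{t_k}h_k^{\mathsf H}M(t)^{-1}h_k$ can simultaneously be made arbitrarily close to $\omega_k^*$.

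Take the plain mode with $G$ a sufficiently large multiple of $M(t)^{-1/2}$. Let $\Pi_k$ project onto $a_k$. Then $\sum_k\omega_k\Pi_k=\mathrm{Id}$, so the numbers $C_{jk}=\operatorname{tr}(\Pi_j\Pi_k)\ge0$ satisfy $\sum_jC_{jk}\omega_j=1$. Therefore
$$V_c=\sum_{j,k}C_{jk}\sigma_j\sigma_k\le\frac12\sum_{j,k}C_{jk}\Big(\sigma_j^2\frac{\omega_k}{\omega_j}+\sigma_k^2\frac{\omega_j}{\omega_k}\Big)=\sum_k\frac{\sigma_k^2}{\omega_k},$$
which approaches $\Theta$.

In the generic case, $\mathcal P=\{\omega\in[0,1]^K:\sum_k\omega_k=N\}$. Under the balance condition, $\omega_k=N\sigma_k/\sum_j\sigma_j$ is feasible, and it is optimal by Cauchy–Schwarz. ∎

## Appendix D. Proof of Theorem 2

**Part A: Duality.** We may relax $\mathbb E\gamma_k=\sigma_k$ to $\mathbb E\gamma_k\ge\sigma_k$, because scaling $q_k$ down increases neither power nor cost. The relaxed problem is linear in the distribution of the mode. It is strictly feasible: take $\gamma_k=2\sigma_k$ and let $G$ be a large multiple of $\mathrm{Id}$. Lagrange duality gives
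$$V_{\rm st}=\sup_{\lambda,\mu\ge0}\Big[2\sum_k\lambda_k\sigma_k-\sum_k\mu_k-\Psi\Big],\tag{10}$$
where
$$\Psi=\sup_{(G,q)}\Big[\sum_k(2\lambda_k\gamma_k-\mu_kp_k)-\|A\|_F^2-\nu\|G\|_F^2\Big].\tag{11}$$
The zero mode shows that $\Psi\ge0$. Since $\|A\|_F^2\ge\sum_k\gamma_k^2$, it is also finite.

Adding $\delta$ to every $\mu_k$ lowers the bracket in (10) by at most $K\delta$, so we may assume that all $\mu_k>0$. Number the EDs with positive weight so that $\lambda_1\ge\dots\ge\lambda_J>0$, and define
$$g_k=\frac{\lambda_k}{\sqrt{\mu_k}}h_k,\qquad M_m=\sum_{k\le m}g_kg_k^{\mathsf H}.$$
Fix $\theta>\nu/\epsilon^2$ that is not an eigenvalue of any $M_m$. Let $\kappa_m$ be the number of eigenvalues of $M_m$ above $\theta$.

**Part B: A mode for each prefix.** Fix $m$, and let $P$ project onto the span of those $\kappa_m$ eigenvectors. Set $c=(1-\epsilon)\lambda_m^2/\epsilon$. Choose $G=\sqrt c\,M_m^{-1/2}P$, with the inverse taken on the range of $P$. Choose $q_k=\epsilon\lambda_k/\mu_k$ for $k\le m$ and $q_k=0$ otherwise. Then $GM_mG^{\mathsf H}=cP$, and
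$$\sum_k(2\lambda_k\gamma_k-\mu_kp_k)=(2\epsilon-\epsilon^2)c\kappa_m,\qquad 0\preceq A\preceq\frac{\epsilon c}{\lambda_m}P,\qquad\nu\|G\|_F^2\le\epsilon^2c\kappa_m.$$
Substituting into (11) gives
$$\Psi\ge\kappa_m\Big(2\epsilon(1-\epsilon)c-\frac{\epsilon^2c^2}{\lambda_m^2}\Big)=(1-\epsilon)^2\lambda_m^2\kappa_m.\tag{12}$$

**Part C: One splitting for all prefixes.** We use the Schur method of [12]. Put $\Gamma=[g_1,\dots,g_J]$. The leading $m\times m$ block of $\Gamma^{\mathsf H}\Gamma-\theta\,\mathrm{Id}$ is nonsingular and has $\kappa_m$ positive eigenvalues. Hence
$$\Gamma^{\mathsf H}\Gamma-\theta\,\mathrm{Id}=X^{\mathsf H}\Sigma X,$$
where $X$ is invertible and upper triangular, and $\Sigma$ is a diagonal sign matrix. By Sylvester's law of inertia, exactly $\kappa_m$ of the first $m$ signs are positive.

Obtain $X_+$ from $X$ by zeroing the rows with negative sign. Its first $m$ columns have rank at most $\kappa_m$. Also,
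$$\|\Gamma v\|^2\le\theta\|v\|^2+\|X_+v\|^2\qquad\text{for all }v.$$
Thus the map $(\sqrt\theta v,X_+v)\mapsto\Gamma v$ extends to a contraction $[Z_1\ Z_2]$, and $\Gamma=\sqrt\theta Z_1+Z_2X_+$.

Let $e_k$ and $f_k$ be $\sqrt{\mu_k}/\lambda_k$ times the $k$th columns of $\sqrt\theta Z_1$ and $Z_2X_+$, respectively. Then
$$h_k=f_k+e_k,\qquad r_m\le\kappa_m,\qquad\sum_k\frac{\lambda_k^2}{\mu_k}e_ke_k^{\mathsf H}\preceq\theta\,\mathrm{Id}.\tag{13}$$

**Result.** If $r_m$ jumps to the value $j$ at index $m$, then (12) and (13) give $\lambda_m^2\le\Psi/((1-\epsilon)^2j)$. Hence
$$\sum_m\lambda_m^2(r_m-r_{m-1})\le\frac{\mathcal H_N\Psi}{(1-\epsilon)^2}.$$
By Cauchy–Schwarz and (13), the last sum in (5) is at most $\sqrt{\theta V_n\sum_k\mu_k}$. Lemma 1 and the inequality $2\sqrt{ab}\le a+b$ now give
$$2\sum_k\lambda_k\sigma_k\le\Psi+\frac{\mathcal H_NV_c}{(1-\epsilon)^2}+\sum_k\mu_k+\theta V_n.$$
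Let $\theta\downarrow\nu/\epsilon^2$ and substitute into (10). The final claim follows by taking $\epsilon=1/(1+\sqrt{\mathcal H_N})$. ∎

## Appendix E. Proof of Theorem 3

**Part A: The graph.** Let $m$ be prime. Following [13], [14], take as vertices the subsets of $[m^3]$ of size $m^2-1$. Join two distinct sets when their intersection size is $-1$ modulo $m$. The number of vertices is $n\ge m^{m^2-1}$. Put $d=m^{3m}$, so that $d=n^{o(1)}$.

The entrywise $i$th power of the matrix of intersection sizes has rank at most $m^{3i}$. Applying a polynomial of degree below $m$ entrywise therefore gives rank at most $d$, over any field. We use this twice.

- Over $\mathbb F_m$, the polynomial $1-(x+1)^{m-1}$ gives an identity submatrix on every independent set. Thus independent sets have size at most $d$.
- Over $\mathbb R$, the polynomial $\prod_{j=1}^{m-1}(x-jm+1)$ vanishes on edges and not on the diagonal. Factoring the matrix and rescaling gives $s_i,v_i\in\mathbb R^d$ with $s_i^{\mathsf T}v_i=1$, $\|v_i\|^2=d$, and $s_i^{\mathsf T}v_j=0$ on edges.

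**Part B: The channels.** Number the vertices $1,\dots,n$. Split $\mathbb C^N$ into coordinate blocks $\mathcal V_j$ of dimensions $N_j=(2n+1)^j$. Then $\ln N=n^{1+o(1)}$. Let $\mathcal O_j$ be the sum of the blocks $\mathcal V_i$ over neighbors $i<j$ of $j$. Its dimension is at most $N_j/(2n)$.

There is one ED for each standard basis vector $b_k$. If $b_k\in\mathcal V_j$, we say that ED $k$ is in layer $j$, and set
$$\sigma_k=N_j^{-1/2},\qquad h_k=b_k+t\,c_k,\qquad c_k\in\mathcal O_j.$$
Choose the $c_k$ of layer $j$ so that any $\dim\mathcal O_j$ of them span $\mathcal O_j$. Set $L=d$ and $\nu=1/\max_i\|s_i\|^2$, and take any $D\ge NL$. The parameter $t$ will be large.

**Part C: A good linear scheme.** Let $u_k$ be the $k$th column of $U_1$. ED $k$ in layer $j$ sends $v_j\,u_k^{\mathsf H}z_k/\sigma_k$, which meets the power constraint.

At antenna $k$ in block $i$, the PS applies $s_i^{\mathsf T}$ across the $d$ symbols. All interference there comes from layers adjacent to $i$, so it cancels. The PS multiplies the result by $\sigma_ku_k$ and sums over $k$. By (1), the estimate is unbiased and
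$$V\le d\sum_k\sigma_k^2\big(1+\nu\max_i\|s_i\|^2\big)=2dn\qquad\text{for every }t.$$

**Part D: One mode serves few layers.** In (11), take $\lambda_k=\tau\sigma_k$ with $\tau>0$, and $\mu_k=\delta>0$. We claim that
$$\limsup_{t\to\infty}\Psi\le\tau^2(d+1).\tag{14}$$

Take a sequence $t\to\infty$ and modes whose values in (11) are nonnegative and tend to this limit superior. Since $\|A\|_F^2\ge\sum_k\gamma_k^2$, these modes satisfy
$$\sum_k(\gamma_k-\lambda_k)^2+\delta\sum_kp_k+\nu\|G\|_F^2\le\sum_k\lambda_k^2.$$
Thus $\gamma$, $p$ and $G$ are bounded. Let $\Pi_k$ be the rank-one projector onto $a_k$, chosen arbitrarily if $a_k=0$. Pass to a subsequence on which $\gamma$, the $\Pi_k$, the matrix $G$ and the subspaces $G\mathcal O_j$ converge. Call the last two limits $G_\infty$ and $\mathcal Y_j$. Then $\dim\mathcal Y_j\le\dim\mathcal O_j$.

Call ED $k$ *active* if its limiting gain is positive. For an active ED, $\|a_k\|^2=\gamma_k^2/p_k$ is bounded away from zero. If the ED is in layer $j$, the distance from $a_k$ to $G\mathcal O_j$ is at most $\|Gb_k\|$. Its limiting direction therefore lies in $\mathcal Y_j$ in each of two cases:

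1. $G_\infty b_k=0$, because this distance tends to zero.
2. $G_\infty c_k\ne0$, because the distance stays bounded while $\|a_k\|\to\infty$.

Call layer $j$ *free* if $G_\infty\mathcal V_j\ne0$ and $G_\infty\mathcal O_j=0$. If $j$ is free, then $G_\infty$ vanishes on the blocks of its earlier neighbors. Hence the free layers form an independent set, and there are at most $d$ of them.

Let $A_j$ be the limit of $\sum\gamma_k\Pi_k$ over layer $j$, and suppose that $j$ is not free. If $G_\infty\mathcal V_j=0$, case 1 covers all its active EDs. Otherwise $G_\infty\mathcal O_j\ne0$, and the choice of the $c_k$ shows that case 2 covers all but at most $\dim\mathcal O_j$ of them. In either event,
$$\operatorname{rank}A_j\le2\dim\mathcal O_j\le N_j/n.$$

The $A_j$ are positive semidefinite, so $\|\sum_jA_j\|_F^2\ge\sum_j\|A_j\|_F^2$. Maximizing over each nonzero eigenvalue, the limiting value in (11) is at most
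$$\sum_j\Big(\frac{2\tau}{\sqrt{N_j}}\operatorname{tr}A_j-\|A_j\|_F^2\Big)\le\tau^2\sum_j\frac{\operatorname{rank}A_j}{N_j}\le\tau^2(d+1).$$
This proves (14).

**Result.** Since $\sum_k\sigma_k^2=n$, (10) and (14) give
$$\liminf_{t\to\infty}V_{\rm st}\ge2\tau n-K\delta-\tau^2(d+1).$$
Take $\tau=n/(d+1)$ and let $\delta\downarrow0$. For sufficiently large $t$ we obtain $V_{\rm st}\ge n^2/(2d)$. By Part C,
$$\frac{V_{\rm st}}{V_{\rm lin}}\ge\frac{n}{4d^2}=n^{1-o(1)}=(\ln N)^{1-o(1)}.\qquad∎$$

## Appendix F. Proof of Theorem 4

**Part A: Aggregation.** Independent isotropic directions in $\mathbb C^N$ have mean squared cosine $1/N$. The double sum in (4) therefore has mean
$$\frac{\|z\|^2}{N}+\Big(1-\frac1N\Big)\sum_k\|z_k\|^2.$$
Since $\mathbb E\|h_k\|^{-2}=1/((N-1)\ell_k)$, bounding the maximum by a sum gives $\mathbb E\|G\|_F^2\le(2/\ell)\sum_k\|z_k\|^2$. This proves (6).

**Part B: Local steps.** Condition on $w_t$. Let $v$ be the average of the true local gradients at the $KI$ local iterates. Then $z=-\alpha(v+\xi)$, where $\xi$ averages $KI$ orthogonal martingale differences. Hence $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\chi^2/(KI)$. Also, $\sum_k\mathbb E\|z_k\|^2\le\alpha^2\chi^2/K$. Using (6) and $N\ge2$,
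$$\mathbb E\|\hat z\|^2\le\frac{S\alpha^2}{L}\Big[\frac{\mathbb E\|v\|^2}{N}+\frac{(1+\nu/\ell)\chi^2}{K}\Big].$$
After $i$ local steps, the mean squared displacement is at most $\eta^2i^2\chi^2$. Smoothness and Jensen's inequality then give $\mathbb E\|v-\nabla F(w_t)\|^2\le\alpha^2\beta^2\chi^2/3$.

**Result.** Smoothness and unbiasedness give
$$\mathbb EF(w_{t+1})\le F(w_t)-\frac\alpha2\|\nabla F(w_t)\|^2-\frac\alpha2\mathbb E\|v\|^2+\frac\alpha2\mathbb E\|v-\nabla F(w_t)\|^2+\frac\beta2\mathbb E\|\hat z\|^2.$$
Insert the bounds of Part B. The total coefficient of $\mathbb E\|v\|^2$ is nonpositive when $\alpha\le NL/(\beta S)$. Drop this term, sum over $t$, and divide by $\alpha T/2$. ∎
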